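# On Stability of SGD and Generalization of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove generalization bounds for the stable minima of stochastic gradient descent (SGD) in deep ReLU networks, with no curse of dimensionality and no dependence on width. Using the multiplicative structure of all layers at once, we show that the flatness of a bias-free network bounds the norm of its first layer. As a result, on well-spread data, every linearly stable interpolation solution with balanced layers generalizes from about $d^L(B/\eta)^{L(L-1)}$ samples. Here $d$ is the dimension, $L$ the depth, $B$ the batch size and $\eta$ the learning rate. The exponents of $d$ and $1/\eta$ are optimal up to a factor $1+O(1/L)$. For full-batch gradient descent, in contrast, stable balanced solutions can fail with exponentially many samples at every depth $L\ge3$. We also treat the nonlinear, nonsmooth iteration itself. If SGD with vanishing label noise and weight decay converges at a mild rate, and its training loss stays proportional to the injected noise, then flatness and balance both follow and the limit generalizes.

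## 1 Introduction

Over-parameterized networks have many global minima, and SGD usually finds one that generalizes. The standard explanation is that SGD prefers flat minima and that flat minima generalize [10, 11]. Linear stability makes the first half precise: the learning rate and batch size limit the curvature of the minima at which SGD is stable [27, 18, 2].

Ma and Ying [15] proposed a route from stability to generalization for networks of any depth. They observed that flatness controls the gradient with respect to the input, because the first layer multiplies weights with data. Their bound assumes that the first-layer weights are not large, which they support by experiment. It also requires test points to lie near training points, so it needs exponentially many samples in the intrinsic dimension. The recent refinement [16] keeps both requirements.

The curse of dimensionality has been removed for shallow models and for linear predictors. Wu and Su [28] proved that the stable minima of bias-free two-layer ReLU networks generalize, for both SGD and gradient descent (GD). Other results cover the flattest two-layer interpolants [25, 22] and matrix factorization [5, 8]. For two-layer networks with biases, the answer depends on the geometry of the data [20, 14, 13]. For deep nonlinear networks, sharpness-based bounds take weight norms as a separate input [19, 24]. There are also negative results. Rescaling changes the sharpness without changing the function [6], and with a first-layer bias a network of any depth can be flattest and still memorize [25].

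We therefore ask two questions about deep ReLU networks: (1) *Do the stable minima of SGD generalize in high dimensions?* (2) *Does SGD gain anything over GD in this respect?* We answer both for networks whose layers have comparable norms. Gradient flow preserves this balance [7], and any amount of weight decay enforces it at stationary points. An informal statement is the following.

> **(Main result)** *Let the inputs be uniform on the unit sphere or the normalized cube in $\mathbb R^d$, with labels $\pm1$. Consider bias-free ReLU networks of depth $L$ and arbitrary widths. With high probability, every balanced interpolation solution that is linearly stable for SGD satisfies*
> $$\text{generalization error}\ \lesssim\ \sqrt{\frac{d^{L}\,(B/\eta)^{L(L-1)}}{n}},$$
> *with a constant depending on $L$. A bound of the same form holds, without assuming balance or linear stability, for limits at which SGD with vanishing label noise and weight decay settles. For GD on the cube and $L\ge3$, a stable balanced solution can have error close to $1$ when $n$ is exponential in $d$.*

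The formal statements are Theorems 3 and 4.

The central step is short. Let $h_l$ be the output of layer $l$, and let $g_l$ be the signal back-propagated to it. The gradient with respect to the $l$-th weight matrix has norm $\|g_l\|\|h_{l-1}\|$, and homogeneity gives $\langle g_l,h_l\rangle=f$ in every hidden layer. Multiplying over all layers *except the first* and regrouping,
$$\prod_{l=2}^L\|\nabla_{W_l}f\|=\|h_1\|\prod_{l=2}^{L-1}\|g_l\|\|h_l\|\ \ge\ \|h_1\|\,|f|^{L-2}.\tag{1}$$
The pairing of $g_l$ with $h_l$ was used in [25] to compute the least possible sharpness. Omitting the first layer turns it into an upper bound on the first hidden representation, whatever the later layers do. On well-spread data this bounds $W_1$, and balance carries the bound to the other layers.

Our contributions are:

1. We prove that stability bounds the first-layer norm at every depth (Theorem 2 and Corollary 1). This needs no balance, and it supplies the bound that [15] had to assume.
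2. We derive generalization and robustness bounds that are polynomial in $d$ and $B/\eta$ at each depth (Theorem 3), with nearly optimal exponents (Theorem 5). To our knowledge, no such bound was known for ReLU networks with more than one hidden layer.
3. We give an exponential separation between the balanced stable minima of SGD and of GD (Theorem 4). In two layers, the bounds of [28] for the two algorithms differ only by a factor $d$.
4. We derive flatness and balance from the actual iteration at a fixed learning rate, including at limits where the loss is not differentiable (Theorem 1).

## 2 Preliminaries

**Basic notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\sigma(z)=\max(z,0)$ and $\log_+u=\log\max(u,1)$.

**Problem settings.** A network of depth $L\ge2$ has parameters $W=(W_1,\dots,W_L)$ and arbitrary finite widths. It computes
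$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x,W)=z_L\in\mathbb R.$$
Back-propagation sets $g_L=1$, $g_l=\mathrm{diag}(\mathbf 1_{z_l>0})W_{l+1}^Tg_{l+1}$ and $\nabla_{W_l}f=g_lh_{l-1}^T$. This is the true gradient when no pre-activation vanishes, and we take it as the definition otherwise. For $l<L$ we have $\langle g_l,z_l\rangle=\langle g_l,h_l\rangle=\langle g_{l+1},z_{l+1}\rangle$. Hence
$$\langle g_l,h_l\rangle=f\quad(l<L),\qquad\quad\langle W_l,\nabla_{W_l}f\rangle=f\quad(l\le L).\tag{2}$$

The data $(x_i,y_i)_{i=1}^n$ are i.i.d. from a distribution $\mu$ with $\|x\|\le1$ and $|y|\le1$. Put
$$r_i(W)=f(x_i,W)-y_i,\qquad a_i(W)=\nabla_Wf(x_i,W),$$
$$\hat{\mathcal L}(W)=\frac1{2n}\sum_ir_i(W)^2,\qquad S(W)=\frac1n\sum_i\|a_i(W)\|^2.$$
An *interpolation solution* is a point $W^*$ with $\hat{\mathcal L}(W^*)=0$. If no pre-activation vanishes there, then $S(W^*)=\operatorname{Tr}\nabla^2\hat{\mathcal L}(W^*)$. The generalization error is
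$$\mathcal E(W)=\mathbb E_\mu\min\{1,(f(x,W)-y)^2\}.$$
For labels $\pm1$ it bounds the misclassification probability.

**Definition 1.** The distribution $\mu$ is **$(\tau,\kappa,\gamma)$-spread**, for positive $\tau,\kappa,\gamma$, if $\mathbb P(u\cdot x\ge\tau)\ge\kappa$ for every unit vector $u$, and $\mathbb P(|y|<\gamma)\le\kappa/16$.

**Remark 1.** Labels $\pm1$ allow $\gamma=1$. For the uniform distribution on the unit sphere or on the cube $\{\pm d^{-1/2}\}^d$, we may take $\tau=1/(2\sqrt d)$ and $\kappa=3/32$. This follows from the Paley–Zygmund inequality, since $\sqrt d\,u\cdot x$ is symmetric with variance $1$ and fourth moment at most $3$. More generally, centered inputs with covariance at least $vI$ allow $\tau=\kappa=v/4$, because $v/2\le\mathbb E\,\sigma(u\cdot x)\le\tau+\mathbb P(u\cdot x\ge\tau)$.

**Definition 2.** The **imbalance** of $W$ is $\Delta(W)=\max_l\|W_l\|^2-\|W_1\|^2$. We call $W$ **balanced** if all its layers have the same norm.

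Balance alone restricts neither the size of the weights nor the function: rescaling the layers balances any network with nonzero layers.

## 3 Stability theory of SGD

The batches $J_0,J_1,\dots$ are independent uniform subsets of $\{1,\dots,n\}$ of size $B$, so GD is the case $B=n$. At an interpolation solution $W^*$, the linearized dynamics is
$$\tilde W^{t+1}=(I-\eta H_{J_t})\tilde W^t,\qquad H_J=\frac1B\sum_{i\in J}a_i(W^*)a_i(W^*)^T.\tag{3}$$

**Definition 3.** As in [15], $W^*$ is **$k$-th order linearly stable** if there is a constant $C$ such that $\|\mathbb E(\tilde W^t)^{\otimes k}\|\le C\|\mathbb E(\tilde W^0)^{\otimes k}\|$ for all $t$ and all initial distributions. It is **almost surely stable** if the top Lyapunov exponent of (3) is nonpositive, that is,
$$\limsup_{t\to\infty}\frac1t\log\|(I-\eta H_{J_{t-1}})\cdots(I-\eta H_{J_0})\|_{\rm op}\le0\quad\text{a.s.}$$

If $\eta\|H_J\|_{\rm op}\le2$ for every $J$, each step is non-expansive. Then $W^*$ is stable in all these senses, and we call it **uniformly stable**. The Lyapunov exponent was studied by Chemnitz and Engel [2], who asked what it implies for generalization.

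**Proposition 1.**

(a) *If $W^*$ is second-order linearly stable, then $S(W^*)\le2B/\eta$.*

(b) *If $B=1$ and $W^*$ is almost surely stable for all learning rates in $[\eta/2,\eta]$, then $\frac1n\sum_i\log_+(\eta\|a_i(W^*)\|^2)\le3$.*

Part (a) is known; see [28] for $B=1$ and [16] for general $B$. The next proposition records the standard sources of balance [7].

**Proposition 2.** *For every $\lambda>0$, each Clarke stationary point of $\hat{\mathcal L}+\frac\lambda2\|W\|^2$ is balanced, and so is each limit of such points. Along plain SGD,*
$$\Delta(W^T)\le\Delta(W^0)+\sum_{t<T}\|W^{t+1}-W^t\|^2.$$

Linearization is hard to justify for ReLU networks, whose minima may lie on activation boundaries. We therefore also analyze an actual iteration:
$$W^{t+1}=(1-\lambda_t)W^t-\frac\eta B\sum_{i\in J_t}\Big(r_i(W^t)-\sqrt{\lambda_t}\,\xi_{t,i}\Big)a_i(W^t).\tag{4}$$
This is SGD with a constant learning rate, weight decay $\lambda_t$, and label noise of variance $\lambda_t$. The $\xi_{t,i}$ are independent uniform signs, and $W^0$ is any fixed point of parameter space. The deterministic schedule $\lambda_t\in(0,1)$ may be arbitrarily small, provided that
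$$\lambda_t\to0,\qquad\Lambda_T:=\sum_{t<T}\lambda_t\to\infty.$$

**Definition 4.** A run of (4) **settles at $W^*$ with gain $K$** if $W^t\to W^*$ and
$$\sum_{t<T}\|W^t-W^*\|^4=o(\Lambda_T),\qquad\limsup_{T\to\infty}\frac1{\Lambda_T}\sum_{t<T}2\hat{\mathcal L}(W^t)\le K.$$

The limit may be random. The first condition holds if $\|W^t-W^*\|=o(\lambda_t^{1/4})$, whereas the injected noise has size $\lambda_t^{1/2}$. The second says that the mean squared training error is, on average, at most $K$ times the injected variance.

**Theorem 1.** *Almost surely on the event that (4) settles with gain $K$, its limit $W^*$ is an interpolation solution, and*
$$\liminf_{t\to\infty}S(W^t)\le\frac{2KB}\eta,\qquad\Delta(W^*)\le\eta K.$$

Earlier analyses of label noise use small learning rates and smooth losses [1, 4, 12]. Theorem 1 needs neither, though it takes convergence as a hypothesis. Its proof is a pathwise form of a fluctuation–dissipation relation, in the spirit of [29]. All proofs are in the appendix.

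## 4 The norm regularization effect

Call the sample **regular** if both of the following hold:

- every half-space $\{u\cdot x\ge\tau\}$ with $\|u\|=1$ contains at least $\kappa n/2$ training inputs;
- at most $\kappa n/8$ labels satisfy $|y_i|<\gamma$.

**Lemma 1.** *There is an absolute constant $C_0$ such that, if $\mu$ is $(\tau,\kappa,\gamma)$-spread and $n\ge C_0\kappa^{-2}(d+\log(1/\delta))$, the sample is regular with probability at least $1-\delta$.*

Define
$$\Phi_\gamma(M)=\frac{4\gamma^2}{\kappa\tau^2}\left(\frac{M}{\gamma^2(L-1)}\right)^{L-1}.$$

**Theorem 2.** *Let the sample be regular, let $\gamma',M>0$, and let $W$ be any network. Suppose at least $(1-\kappa/4)n$ indices satisfy both $|f(x_i,W)|\ge\gamma'$ and $\|a_i(W)\|^2\le M$. Then*
$$\|W_1\|^2\le\Phi_{\gamma'}(M).$$

Combined with Proposition 1, this gives the Sobolev regularization effect of [15] with no weight norm and no parameter count in the bound.

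**Corollary 1.** *On a regular sample, every second-order linearly stable interpolation solution satisfies*
$$\|W_1^*\|^2\le\Phi_\gamma\Big(\frac{16B}{\kappa\eta}\Big),\qquad\frac1n\sum_i\|x_i\|^2\|\nabla_xf(x_i,W^*)\|^2\le\frac{2B}\eta\,\Phi_\gamma\Big(\frac{16B}{\kappa\eta}\Big).$$

On the sphere or the cube with labels $\pm1$,
$$\Phi_1\Big(\frac{16B}{\kappa\eta}\Big)\le171\,d\left(\frac{171\,B}{\eta(L-1)}\right)^{L-1}.\tag{5}$$

**Discussion on the tightness of the bound.** On the cube, Theorem 2 is sharp up to a factor $C^L$, even among balanced networks. The interpolation solution of Appendix C.2 has $\max_i\|a_i\|^2\le M$ and $\|W_1\|^2\ge d\,(M/(19L))^{L-1}$, for a value of $M$ of order $L(n/d)^{1/L}$.

## 5 Generalization error and adversarial robustness

**Theorem 3.** *Let $\mu$ be $(\tau,\kappa,\gamma)$-spread, and let $n\ge C_0\kappa^{-2}(d+\log(1/\delta))$. Fix $L,\eta,B,\Delta_0,K$ and one of the following cases.*

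(a) *$W^*$ is a second-order linearly stable interpolation solution with $\Delta(W^*)\le\Delta_0$. Put $R^2=\Delta_0+\Phi_\gamma\big(\frac{16B}{\kappa\eta}\big)$.*

(b) *$W^*$ is the limit of a run of (4) that settles with gain $K$. Put $R^2=\eta K+\Phi_\gamma\big(\frac{16KB}{\kappa\eta}\big)$.*

(c) *$W^*$ is an interpolation solution as in Proposition 1(b), with $\Delta(W^*)\le\Delta_0$. Put $R^2=\Delta_0+\Phi_\gamma(e^{24/\kappa}/\eta)$.*

*With probability at least $1-2\delta$ over the sample, every such $W^*$, of any widths, satisfies $\max_l\|W_l^*\|\le R$ and*
$$\mathcal E(W^*)\le8R^L\sqrt{\frac Ln}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{6}$$
*In case (b), this holds for almost every run that settles, from any initialization.*

The first bound in the Main result is case (a) with $\Delta_0=0$, together with (5). In case (b), the only quantity in the bound that comes from the run is the training loss, through $K$.

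The labels need not come from a smooth target and may be noisy. For noisy labels and large $n$, (6) says that the solutions in question do not exist. At fixed $\eta$ and $B$, no balanced network fits the noise stably, however wide it is.

**Remark 2.** Suppose the labels come from a network with $\prod_l\|W_l\|=P$. After balancing, it has $\|a_i\|^2\le LP^{2-2/L}$. It is thus a balanced, uniformly stable interpolation solution for every $n$ and $B$ whenever $\eta\le2/(LP^{2-2/L})$.

**Comparison with GD.** The next theorem shows that large batches destroy the guarantee, and that balance cannot be dropped from case (a).

**Theorem 4.** *Let $L\ge3$ and $2\le n\le e^{d/20}$. Let $x$ be uniform on the cube, with any distribution of labels in $\{\pm1\}$. With probability at least $1-e^{-d/40}$, there is a balanced interpolation solution $W^*$ with the following properties.*

(a) *$\mathcal E(W^*)\ge1-e^{-d/20}$, and the loss is smooth near $W^*$.*

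(b) *$W^*$ is uniformly stable whenever*
$$\eta\Big(\frac nd\Big)^{1/L}\Big(\frac{36d}n+\frac{7L}B\Big)\le2.$$

(c) *Some rescaling of the layers of $W^*$ computes the same function and is uniformly stable for every $B$ and every $\eta\le2/(3L)$. For $B=1$ and $\eta>2/L$, no interpolation solution is second-order linearly stable.*

For GD, (b) allows learning rates up to order $(n/d)^{1-1/L}$, which grows with the sample size.

As an example, take $y=\sqrt d\,x^{(1)}$, the sign of the first coordinate. Remark 2 applies with $P=2^{L/2}\sqrt d$, so balanced stable solutions exist for $B=1$ and $\eta=1/(L2^Ld)$. By Theorem 3, all of them have error at most $\varepsilon$ once $n$ is of order $d^{L^2}/\varepsilon^2$. For GD with any learning rate at most polynomial in $d$, and $d$ large, some balanced stable solution still has error close to $1$ at $n=\lfloor e^{d/20}\rfloor$.

**Optimality of the exponents.** The quadratic dependence on depth is not an artifact of the proof.

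**Theorem 5.** *Let $L\ge4$, $d\ge22$ and $\eta\le1/(40L)$. Let $x$ be uniform on the cube, and let $y$ be an independent uniform sign. Suppose that $n\le e^{d/20}$ and*
$$315\,n\log_2^3(8n)\le d^{L-2}(40\eta L)^{-L(L-2)}.$$
*With probability at least $1-e^{-d/40}$, there is a balanced interpolation solution $W^*$ that is uniformly stable for every $B$ and has $\mathcal E(W^*)\ge1/2$. The loss is smooth near $W^*$.*

Consider $B=1$ and sample sizes below $e^{d/20}$. Up to logarithms and constants depending on $L$, the number of samples at which stability and balance force generalization lies between
$$d^{L-2}\eta^{-L(L-2)}\qquad\text{and}\qquad d^{L}\eta^{-L(L-1)}.$$
The lower bound uses uniformly stable solutions, so stability of higher order cannot improve it.

**Adversarial robustness.** Theorem 3 controls the network on the whole input space, so it gives robustness at test points.

**Corollary 2.** *In the setting of Theorem 3, $f(\cdot,W^*)$ is $R^L$-Lipschitz on $\mathbb R^d$. For labels $\pm1$,*
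$$\mathbb P_\mu\Big(\exists x':\ \|x'-x\|\le\tfrac12R^{-L},\ \ yf(x',W^*)\le0\Big)\le4\,\mathcal E(W^*).$$

**Networks with biases.** We excluded biases and assumed spread data because a ReLU unit can be silent on almost all inputs. For leaky units, Theorem 1 gives a bound without either condition.

**Proposition 3.** *Replace $\sigma$ by $\max(z,\alpha z)$ with $0<\alpha<1$, and give every hidden layer a trainable bias. Let $\mu$ be any distribution with $\|x\|\le1$ and $|y|\le1$. With probability at least $1-\delta$ over the sample, almost every run of (4) that settles with gain $K$ satisfies*
$$\mathcal E(W^*)\le8\Big(1+L\eta K+\frac{2KB}{\alpha^2\eta}\Big)^{L/2}\sqrt{\frac{2L}n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

## 6 Conclusion

In a bias-free ReLU network of any depth, the stability of SGD bounds the first layer. With balance it bounds every layer, and polynomially many samples then suffice for generalization. From depth three on, the stability of GD gives no such guarantee.

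Three limitations remain. We do not prove that SGD converges. Our counterexamples describe which minima are stable, and we do not claim that training reaches them from a standard initialization. Finally, the bounds are very large at large depth, and Theorem 5 shows that a substantial improvement must use more about training than stability and balance.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

(a) Second moments evolve by the map $\mathcal T\Sigma=\mathbb E(I-\eta H_J)\Sigma(I-\eta H_J)$, which is self-adjoint for the Frobenius inner product. Stability says that $\mathcal T^tI$ is bounded. So $I$ lies in the span of the eigenvectors of $\mathcal T$ with eigenvalues in $[-1,1]$, and $\langle I,\mathcal TI\rangle\le\langle I,I\rangle$. Expanding gives
$$\eta\,\mathbb E\|H_J\|^2\le2\,\mathbb E\operatorname{Tr}H_J=2S.$$
Since $H_J$ has rank at most $B$, we have $\mathbb E\|H_J\|^2\ge\mathbb E(\operatorname{Tr}H_J)^2/B\ge S^2/B$. Hence $S\le2B/\eta$.

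(b) We have $\det(I-\eta'a_ia_i^T)=1-\eta'\|a_i\|^2$. A matrix $A$ of size $w$ satisfies $|\det A|\le\|A\|_{\rm op}^w$. So, for all but finitely many $\eta'\in[\eta/2,\eta]$, the law of large numbers gives
$$\frac1n\sum_i\log\big|1-\eta'\|a_i\|^2\big|\le0.$$
Let $\zeta$ be uniform on $[1/2,1]$. For $u\ge1$,
$$\mathbb E\log|1-\zeta u|=\log u+\mathbb E\log|u^{-1}-\zeta|\ge\log u-1-\log4,$$
because $\mathbb E\log|c-\zeta|$ is smallest at $c=3/4$. For $0\le u<1$, the expectation is at least $\mathbb E\log(1-\zeta)=-1-\log2$. In both cases it is at least $\log_+u-3$. Averaging over $\eta'=\zeta\eta$ proves the claim. ∎

### A.2 Proof of Proposition 2

Fix $l\ge2$ and write $q(W)=\|W_l\|^2-\|W_1\|^2=\langle EW,W\rangle$, where $E$ is diagonal with entries in $\{0,\pm1\}$.

The loss is invariant under $(W_1,W_l)\mapsto(W_1/c,cW_l)$ for $c>0$. Hence $\langle EW,\nabla\hat{\mathcal L}(W)\rangle=0$ wherever the loss is differentiable. Taking limits and convex combinations extends this to all Clarke subgradients. At a stationary point, $-\lambda W$ is such a subgradient, so $q(W)=0$. This equality passes to limits.

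By (2), $\langle EW,a_i(W)\rangle=0$ for all $i$. Thus, for any linear combination $D$ of the vectors $a_i(W)$,
$$q\big((1-\lambda)W-D\big)=(1-\lambda)^2q(W)+q(D),\qquad|q(D)|\le\|D\|^2.\tag{7}$$
Take $\lambda=0$ and sum over the steps. ∎

### A.3 Proof of Theorem 1

**Step 1: a local identity that holds across kinks.** For each $i$, the activation patterns partition parameter space into finitely many sets. On each set, $r_i$ agrees with a polynomial $p$, and $a_i=\nabla p$.

Let $W^*$ be an interpolation solution. A small enough ball around $W^*$ meets only sets whose closure contains $W^*$. For these sets, continuity gives $p(W^*)=r_i(W^*)=0$. Taylor's formula for $p$ at $W$ then gives, throughout the ball,
$$\langle a_i(W),W-W^*\rangle=r_i(W)+O(\|W-W^*\|^2).\tag{8}$$

**Step 2: two martingales.** Write $\rho_t=2\hat{\mathcal L}(W^t)$ and $u_{t,i}=r_i(W^t)-\sqrt{\lambda_t}\,\xi_{t,i}$. Define
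$$D_t=\frac\eta B\sum_{i\in J_t}u_{t,i}\,a_i(W^t),\qquad X_t=\frac1B\sum_{i\in J_t}u_{t,i}\,r_i(W^t),\qquad Y_t=\|D_t\|^2.$$
Let $\mathbb E_t$ denote expectation given the steps before $t$. The signs are independent and centered, so
$$\mathbb E_tX_t=\rho_t,\qquad\mathbb E_tY_t\ge\frac{\eta^2\lambda_t}{B}S(W^t).\tag{9}$$
The sums of $X_t-\mathbb E_tX_t$ and of $Y_t-\mathbb E_tY_t$ are martingales that do not involve $W^*$. They are square-integrable, since each variable takes finitely many values. Almost surely, such a martingale converges if its predictable quadratic variation is finite, and is $o$ of that variation otherwise [26, Chapter 12].

Fix a run that settles and lies outside these two null sets. From now on, constants may depend on the run and on $n$. The iterates are bounded, and $|u_{t,i}|\le\sqrt{n\rho_t}+\sqrt{\lambda_t}$. Therefore $\mathbb E_tX_t^2$ and $\mathbb E_tY_t^2$ are $O(\rho_t+\lambda_t)$, and both quadratic variations are $O(\Lambda_T)$. By (9),
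$$\sum_{t<T}X_t=\sum_{t<T}\rho_t+o(\Lambda_T),\qquad\sum_{t<T}Y_t\ge\frac{\eta^2}B\sum_{t<T}\lambda_tS(W^t)-o(\Lambda_T).\tag{10}$$
Also $\sum_{t<T}\rho_t=O(\Lambda_T)=o(T)$ and $\rho_t\to2\hat{\mathcal L}(W^*)$. So $W^*$ is an interpolation solution, and $D_t\to0$.

**Step 3: flatness.** Let $e_t=W^t-W^*$, so that $e_{t+1}=e_t-D_t-\lambda_tW^t$. Since $e_t$, $D_t$ and $\lambda_t$ tend to zero,
$$\|e_{t+1}\|^2-\|e_t\|^2=Y_t-2\langle e_t,D_t\rangle+o(\lambda_t).$$
By (8), for large $t$,
$$\langle e_t,D_t\rangle=\eta X_t+O\big(\sqrt{\rho_t+\lambda_t}\,\|e_t\|^2\big).$$
By Cauchy–Schwarz and Definition 4, these error terms sum to $O(\Lambda_T^{1/2})\cdot o(\Lambda_T^{1/2})=o(\Lambda_T)$. The telescoping sum is bounded. Using the first part of (10),
$$\sum_{t<T}Y_t=2\eta\sum_{t<T}\rho_t+o(\Lambda_T)\le(2\eta K+o(1))\Lambda_T.\tag{11}$$
The second part of (10) now gives
$$\limsup_{T\to\infty}\frac1{\Lambda_T}\sum_{t<T}\lambda_tS(W^t)\le\frac{2KB}\eta.$$
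As $\Lambda_T\to\infty$, the bound on $\liminf S(W^t)$ follows.

**Step 4: balance.** Summing (7) along the run gives
$$\sum_{t<T}(2\lambda_t-\lambda_t^2)\,q(W^t)=\sum_{t<T}q(D_t)+O(1).$$
The left side is $(2q(W^*)+o(1))\Lambda_T$. By (11), $|q(W^*)|\le\eta K$. This holds for each $l$, so $\Delta(W^*)\le\eta K$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Half-spaces have VC dimension $d+1$. The VC uniform law of large numbers [23, Section 8.3] and the bounded differences inequality apply. They show that, with probability at least $1-\delta/2$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{(d+\log(2/\delta))/n}$. This is at most $\kappa/2$ when $C_0$ is large.

By Hoeffding's inequality, the fraction of labels with $|y_i|<\gamma$ exceeds its mean by more than $\kappa/16$ with probability at most $\delta/2$. ∎

### B.2 Proof of Theorem 2

Inequality (1) follows from $\|\nabla_{W_l}f\|=\|g_l\|\|h_{l-1}\|$, identity (2) and Cauchy–Schwarz. Let $G$ be the set of indices in the hypothesis. For $i\in G$, (1) and the inequality of arithmetic and geometric means give
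$$\|h_1(x_i)\|^2\le(\gamma')^{-2(L-2)}\Big(\frac M{L-1}\Big)^{L-1}=\frac{\kappa\tau^2}4\,\Phi_{\gamma'}(M).$$

Let $w$ be a row of $W_1$. By regularity, at least $\kappa n/2$ inputs satisfy $w\cdot x_i\ge\tau\|w\|$. At least $\kappa n/4$ of them have their index in $G$. Summing over the rows,
$$\sum_{i\in G}\|h_1(x_i)\|^2=\sum_w\sum_{i\in G}\sigma(w\cdot x_i)^2\ge\frac{\kappa n\tau^2}4\|W_1\|^2.$$
Compare the two bounds, using $|G|\le n$. ∎

### B.3 Proof of Corollary 1

By Proposition 1(a) and Markov's inequality, at most $\kappa n/8$ indices have $\|a_i\|^2>16B/(\kappa\eta)$. At most $\kappa n/8$ indices have $|f(x_i,W^*)|=|y_i|<\gamma$. Theorem 2 gives the first bound.

For the second, $\nabla_xf=W_1^Tg_1$ and $\|\nabla_{W_1}f\|=\|g_1\|\|x\|$. As in [15], this yields $\|x_i\|\|\nabla_xf(x_i,W^*)\|\le\|W_1^*\|\|a_i\|$. Square and average. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3 and Corollary 2

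**The norm bound.** Assume the sample is regular, which holds with probability at least $1-\delta$. We first bound $\|W_1^*\|^2$.

In case (a), use Corollary 1.

In case (b), fix $\gamma'\in(0,\gamma)$ and $K'>K$. By Theorem 1, there are arbitrarily large $t$ with $S(W^t)\le2K'B/\eta$. For large $t$, every index with $|y_i|\ge\gamma$ has $|f(x_i,W^t)|\ge\gamma'$. At these times, Markov's inequality and Theorem 2 give
$$\|W_1^t\|^2\le\Phi_{\gamma'}\Big(\frac{16K'B}{\kappa\eta}\Big).$$
Let $t\to\infty$, and then $\gamma'\to\gamma$ and $K'\to K$. Theorem 1 also gives $\Delta(W^*)\le\eta K$.

In case (c), Proposition 1(b) and Markov's inequality show that at most $\kappa n/8$ indices have $\eta\|a_i\|^2>e^{24/\kappa}$. Apply Theorem 2.

In every case, $\|W_l^*\|^2\le\|W_1^*\|^2+\Delta(W^*)\le R^2$ for all $l$.

**The error bound.** We use [9, Theorem 1]. It concerns depth-$L$ networks with a $1$-Lipschitz, positively homogeneous activation and all Frobenius norms at most $R$. On any $n$ points of norm at most $1$, their Rademacher complexity is at most
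$$\frac{(\sqrt{2L\log2}+1)R^L}{\sqrt n}\le2R^L\sqrt{\frac Ln}.$$
These classes increase with the widths, so the bound also holds for their union.

Our loss takes values in $[0,1]$ and is $2$-Lipschitz in $f$. By the contraction lemma and the Rademacher generalization bound [17, Lemma 5.7 and Theorem 3.3], the following holds with probability at least $1-\delta$: the error of every network in the union exceeds its empirical value by at most the right side of (6). The radius $R$ does not depend on the sample, and the empirical value at $W^*$ is zero. This proves Theorem 3.

**Robustness.** The Lipschitz constant is at most $\prod_l\|W_l^*\|\le R^L$. The event in Corollary 2 therefore implies $yf(x,W^*)\le1/2$, and hence $(f(x,W^*)-y)^2\ge1/4$. Markov's inequality finishes the proof. ∎

### C.2 Proof of Theorem 4

For independent points of the cube, Hoeffding's inequality gives $\mathbb P(x\cdot x'\ge1/2)\le e^{-d/8}$. With probability at least $1-n^2e^{-d/8}\ge1-e^{-d/40}$,
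$$|x_i\cdot x_j|<1/2\qquad\text{for all }i\ne j.\tag{12}$$
Assume (12). We adapt the one-neuron-per-sample memorizer of [25], removing its bias and balancing it.

**Construction.** Define $b,\beta,A>0$ by
$$b^L=6\cdot2^{L-3}\sqrt{d/n},\qquad\beta=b/\sqrt3,\qquad A=\beta\sqrt{n/d}.$$
The layers are as follows.

- $W_1$ stacks the four $d\times d$ blocks $AI$, $-AI$, $AI/\sqrt2$ and $-AI/\sqrt2$.
- Row $i$ of $W_2$ is $\beta\,(x_i,\,-x_i,\,-\mathbf 1/\sqrt{2d},\,-\mathbf 1/\sqrt{2d})$, for $i=1,\dots,n$.
- For $3\le l\le L-1$, $W_l=bU$. Here $U$ is the $n\times n$ matrix with diagonal entries $1/2$ and all other entries $-\sqrt{3/(4(n-1))}$.
- $W_L=b\,(y_1,\dots,y_n)$.

Each layer has squared norm $nb^2$. In fact, each hidden neuron has equal incoming and outgoing norms.

**(a)** On the cube $\|x\|_1=\sqrt d$, so the $i$-th entry of $z_2(x)$ is $A\beta(x_i\cdot x-1/2)$. Let $\mathbf e_i$ be the $i$-th coordinate vector. By (12),
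$$h_l(x_i)=\frac{A\beta}2\Big(\frac b2\Big)^{l-2}\mathbf e_i\qquad(2\le l\le L-1).$$
Since $A\beta=(b^2/3)\sqrt{n/d}$, the choice of $b$ gives $f(x_i,W^*)=y_i$. No pre-activation vanishes on the sample, so the loss is smooth near $W^*$.

At a test point, $f=0$ unless $x_i\cdot x>1/2$ for some $i$. That has probability at most $ne^{-d/8}\le e^{-d/20}$.

**(b)** For $2\le l\le L-1$, the vector $g_l(x_i)$ is a multiple of $\mathbf e_i$, so (2) gives $\|g_l\|=1/\|h_l\|$. Also $\|h_1\|^2=3A^2/2$ and $\|g_1\|\le b\|g_2\|$. Hence $\|\nabla_{W_l}f(x_i,W^*)\|\le s_l$, where
$$s_1^2=\frac{36d}{nb^2},\qquad s_2^2=\frac{18}{b^2},\qquad s_l^2=\frac4{b^2}\ \ (3\le l<L),\qquad s_L^2=\frac1{b^2}.\tag{13}$$
In each layer $l\ge2$, the gradients of different samples are orthogonal. The Gram matrix of a batch is therefore the sum of a first-layer part of operator norm at most $Bs_1^2$ and a diagonal part with entries at most $(4L+7)/b^2\le7L/b^2$. So
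$$\|H_J\|_{\rm op}\le\frac1{b^2}\Big(\frac{36d}n+\frac{7L}B\Big).$$
Since $b^{-2}\le(n/d)^{1/L}$, (b) follows.

**(c)** By (13) and the choice of $b$, $\prod_ls_l^2=18$. Multiply $W_l$ by $c_l=s_l/18^{1/(2L)}$. Then $\prod_lc_l=1$, so the function is unchanged, and the gradient in layer $l$ is divided by $c_l$. Now $\|a_i\|^2\le18^{1/L}L\le3L$, which gives uniform stability for $\eta\le2/(3L)$.

For any interpolation solution, (1) and (2) give $\prod_{l=1}^L\|\nabla_{W_l}f\|\ge\|x_i\||y_i|^{L-1}=1$ at each sample. So $\|a_i\|^2\ge L$, and Proposition 1(a) with $B=1$ requires $\eta\le2/L$. ∎

For the tightness claim in Section 4, let $n\ge d$. Then (13) gives $\|a_i\|^2\le M:=19L/b^2$, while $\|W_1\|^2=nb^2\ge d\,b^{-2(L-1)}=d\,(M/(19L))^{L-1}$.

### C.3 Proof of Theorem 5

Assume (12). We use the following lemma, proved in Appendix D.

**Lemma 2.** *Suppose the unit vectors $x_1,\dots,x_n$ satisfy (12), and let $t_1,\dots,t_n\in[0,5]$. There are a matrix $V$ and a vector $v$ such that, for every $i$, no entry of $Vx_i$ vanishes and*
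$$\|V\|^2=d,\qquad\|\sigma(Vx_i)\|^2=\tfrac12,\qquad v\cdot\sigma(Vx_i)=t_i,\qquad\|v\|^2\le315\,n\log_2^3(8n).$$

Apply the lemma with $t_i=3+2y_i\in\{1,5\}$. Put
$$s=(40\eta L)^{-1/2}\ge1,\qquad A=s^{L-1},\qquad Q=\sqrt d\,A,\qquad\omega=\frac{s}{AQ^{L-3}}.$$
The network has two paths. A *carrier* path transmits a constant, and a *signal* path stores the labels and amplifies them. The last hidden layer clips the signal at levels set by the carrier, so that no gradient reaches the signal path.

**Construction.**

- $W_1$ stacks $AI$, $-AI$ and $AV$. Thus $\|W_1\|^2=3Q^2$.
- Layer 2 has two neurons. The carrier $c_2$ is $1/(s\sqrt d)$ times the sum of the first $2d$ activations. The signal $m_2$ has weights $\omega v$ on the remaining activations.
- For $3\le l\le L-2$, set $c_l=c_{l-1}/s$ and $m_l=Qm_{l-1}$.
- With $c=c_{L-2}/s$ and $m=Qm_{L-2}$, layer $L-1$ has the three pre-activations $m-2c$, $m-4c$ and $c$.
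- The output weights are $(1,-1,-1)/s$.

At $x_i$ we have $c_l=s^{L-l}$, $c=s$ and $m=st_i$. So
$$f(x_i,W^*)=\sigma(t_i-2)-\sigma(t_i-4)-1=y_i.$$

**Balance.** The hypothesis on $n$ gives
$$\|v\|^2\le d^{L-2}s^{2L(L-2)}=\big(AQ^{L-2}/s\big)^2,$$
so $\omega\|v\|\le Q$. Each layer after the first thus has squared norm at most $2Q^2+21$. This is less than $3Q^2$, because $Q^2\ge d\ge22$.

Add one neuron to each of the layers $2,\dots,L-1$. Give it a negative weight on the previous carrier, or, in layer 2, equal negative weights on the first $2d$ activations. Choose the size of these weights so that the layer has squared norm $3Q^2$. The added neurons have zero outgoing weights, except for the last one, whose output weight brings $\|W_L\|^2$ to $3Q^2$.

The network is now balanced. The added neurons are strictly inactive on the sample, so they change neither $f$ nor the norms of $h_l$ and $g_l$ there. No pre-activation vanishes on the sample.

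**Stability.** At each $x_i$, the two clipping neurons are both active or both inactive. Hence the back-propagated signal vanishes along the signal path, and $\|g_l\|=s^{-(L-l)}$ for $l\le L-2$. Also $\|g_{L-1}\|^2\le3/s^2$. For the activations, $\|h_1\|^2=3A^2/2$, $m_l\le5s$ and $\|h_{L-1}\|^2\le11s^2$. Altogether,
$$\|g_l\|^2\le3s^{-2(L-l)}\quad(1\le l\le L),\qquad\|h_l\|^2\le26s^{2(L-l)}\quad(0\le l<L).$$
So $\|a_i\|^2\le78Ls^2\le2/\eta$ for every $i$, and $W^*$ is uniformly stable for every $B$.

Finally, a test label is an independent uniform sign. So $|f-y|\ge1$ with probability at least $1/2$, and $\mathcal E(W^*)\ge1/2$. ∎

## D Additional proofs

### D.1 Proof of Lemma 2

Let $u$ be uniform on the sphere of radius $\sqrt d$, and put $\Gamma_{ij}=\mathbb E\,\sigma(u\cdot x_i)\sigma(u\cdot x_j)$. By homogeneity, this equals the corresponding Gaussian expectation. So $\Gamma_{ij}=k(x_i\cdot x_j)$ for the arc-cosine kernel [3],
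$$k(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}.$$
We have $k(0)>0$, $k'(0)>0$ and $k''(\rho)=1/(2\pi\sqrt{1-\rho^2})$. Thus $k(\rho)=\sum_pk_p\rho^p$ on $[-1,1]$, with all $k_p\ge0$. For $p=2j+2$,
$$k_p=\frac{\binom{2j}j4^{-j}}{2\pi(2j+1)(2j+2)}\ge\frac1{2\pi p^3}.$$

Each matrix $((x_i\cdot x_j)^p)_{ij}$ is positive semidefinite. Choose an even $p$ with $\log_2(2n)\le p\le\log_2(8n)$. By (12) and Gershgorin's theorem, the eigenvalues of this matrix are at least $1-n2^{-p}\ge1/2$. Therefore
$$\Gamma\succeq\frac{I}{4\pi\log_2^3(8n)}.$$

Richter's theorem [21] says that the mean of an integrable random vector is a finite convex combination of its values on any given set of probability one. Apply it to the matrix $(\sigma(u\cdot x_i)\sigma(u\cdot x_j))_{ij}$, on the set where every $u\cdot x_i\ne0$. This gives finitely many points $u_\nu$ and weights $\pi_\nu>0$ that sum to $1$.

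Let $V$ have rows $\sqrt{\pi_\nu}\,u_\nu$. Then $\|V\|^2=d$, and the vectors $\sigma(Vx_i)$ have Gram matrix $\Gamma$, whose diagonal entries are $1/2$. The minimum-norm solution of $v\cdot\sigma(Vx_i)=t_i$ satisfies
$$\|v\|^2=t^T\Gamma^{-1}t\le100\pi\,n\log_2^3(8n).$$
Since $100\pi<315$, the lemma follows. ∎

### D.2 Proof of Proposition 3

Write $z_l=W_lh_{l-1}+b_l$ for $l<L$. Back-propagation now uses slope $1$ where $z>0$ and slope $\alpha$ elsewhere. The model is still continuous and piecewise polynomial, so Steps 1–3 of Appendix A.3 apply unchanged.

Every sample satisfies $\|\nabla_{b_{L-1}}f\|\ge\alpha\|W_L\|$. Hence $\alpha^2\|W_L^*\|^2\le2KB/\eta$.

For $l<L$,
$$\langle W_l,\nabla_{W_l}f\rangle+\langle b_l,\nabla_{b_l}f\rangle=\langle g_l,z_l\rangle=\langle W_{l+1},\nabla_{W_{l+1}}f\rangle.$$
So (7) and Step 4 apply to $q=\|W_l\|^2+\|b_l\|^2-\|W_{l+1}\|^2$, and give $q(W^*)\le\eta K$. Descending from the last layer,
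$$\|W_l^*\|^2+\|b_l^*\|^2\le\frac{2KB}{\alpha^2\eta}+L\eta K.$$

Append a coordinate equal to $1$ to the input and to each hidden layer. This rewrites the network without biases. It adds at most $1$ to each squared norm, and the inputs have norm at most $\sqrt2$. The Rademacher argument of Appendix C.1 now gives the claim. ∎
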